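# No Norm helps Nonparametric Regressors much more than a Gradient Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance-based regressor can be run under any norm on $\mathbb R^d$, and a norm can be a factor $\sqrt d$ away from every Mahalanobis metric. We show that for Gaussian inputs this extra freedom is worth very little. Suppose box-kernel regression on $n$ samples, under some norm, has bias–variance bound $\epsilon$ for some bounded function. Then a Mahalanobis metric built from gradients attains risk $\epsilon$, up to a factor $(\log n)^{o(1)}\log^{O(1)}(1/\epsilon)$. For $k$-NN regression the factor is polylogarithmic in $n$. Neither factor depends on the dimension, and no smoothness or sparsity is assumed.

## 1 Introduction

In regression over $\mathbb R^d$, the error of a kernel or $k$-NN regressor depends heavily on the distance it uses. Kpotufe and Boularias [1] proposed to stretch each coordinate according to the average size of the corresponding derivative of the unknown function $f$. They offered this as a cheap substitute for metric learning, and conceded that searching a large family of metrics would do better. We ask how much better, when the family consists of *all norms*.

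Norms are a much richer family than the Mahalanobis metrics $\sqrt{(x-x')^\top W(x-x')}$. They have infinitely many parameters, and the best ellipsoidal approximation of the $\ell_1$ or $\ell_\infty$ ball distorts distances by $\sqrt d$. In high dimension, even a constant distortion can change every nearest neighbor.

Nevertheless, we prove in Section 4 that under a Gaussian marginal every norm is nearly dominated by an ellipsoid, namely the covariance ellipsoid of one of its neighborhoods. Any function that varies little between neighbors under the norm is close to a function whose gradient is small with respect to this ellipsoid. As Section 2 explains, the best ellipsoid in this sense comes from a gradient outer product. So gradient metrics attain the best rate exponent available from any norm, whether the rate is polynomial or, for kernel regression, logarithmic (Section 5).

The result has three limits. The marginal is Gaussian. The competing norm is charged the mean squared difference of $f$ between neighbors, which is exact for noiseless 1-NN but ignores cancellations when many neighbors are averaged. Finally, we compare ideal metrics and do not study their estimation.

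### Most related work

Gradient weights were developed further in [2] and extended to the full gradient outer product in [3]. That matrix has since been used in online regression [4] and as a model of feature learning [5], with recent guarantees in [6, 7]. These works give upper bounds or recover hidden structure. Metric learning for regression [8] searches over Mahalanobis metrics only.

The choice among non-Euclidean norms is a long-standing question for high-dimensional data [9] and for functional data [10]. Lower bounds such as [11] fix the norm and take the worst function in a smoothness class. We know of no dimension-free bound that fixes an arbitrary function and holds against every norm.

The closest precedent is Bourgain's estimate [12] of the Fourier transform of a convex body in terms of its inertia ellipsoid. It compares averages over the body with averages over the ellipsoid, under Lebesgue measure. This does not carry over to a high-dimensional Gaussian: the distribution of neighbors changes shape from point to point, and can be nearly singular to the marginal. We replace the Fourier transform by a local Poincaré inequality and an approximate commutation relation.

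The results we use are stated in Section 4.1. The rotation argument in Lemma 5 is that of Maurey and Pisier [13]. Lemma 4 and its proof are not claimed as new. We recall them from 2026 preprints on the thin-shell and KLS problems, by Chen and Klartag and by Letwin, and give a full proof because we cannot quote those statements exactly.

## 2 Technical motivation

Let $X\sim\gamma=\mathcal N(0,I_d)$. Write $\|\cdot\|$ for the $L^2(\gamma)$ norm, $|\cdot|$ for the Euclidean norm, and $|v|_S^2=v^\top Sv$. For a function $h$ with square-integrable gradient, let $G_h=\mathbb E\,\nabla h\nabla h^\top$. For a matrix $M\succeq I$, define

$$\mathcal K_f(M)=\inf_h\left\{\|f-h\|^2+\operatorname{tr}(M^{-1}G_h)\right\}.$$

We think of $M$ as a resolution. The identity resolves nothing, and $\sqrt{\det M}$ counts the resolved cells. The two lemmas of this section are proved in the appendix.

**Gradients and volume control the risk.** Given $\eta\in(0,1/2]$, let $M_\eta=I+\eta^2(M-I)/7$ and $P=I-M_\eta^{-1}$. Let $q(x,x')$ be the density, relative to $\gamma\otimes\gamma$, of two jointly Gaussian standard vectors with cross-covariance $P$. It has the form

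$$q(x,x')=\omega(x)\,\omega(x')\exp\left(-\tfrac12|x-x'|_W^2\right),\qquad W=P(I-P^2)^{-1}.$$

This is a Gaussian kernel in a Mahalanobis metric, with a weight $\omega$ that corrects for the marginal. From $n$ i.i.d. samples with $|Y|\le1$, define

$$f_{n,M,\eta}(x)=\frac{\sum_i q(x,X_i)Y_i}{\sum_i q(x,X_i)}.$$

**Lemma 1** (Risk under a Mahalanobis metric). *For an absolute constant $C$,*

$$\mathbb E\|f_{n,M,\eta}-f\|^2\le C\eta^{-2}\,\mathcal K_f(M)+C\left(\sqrt{\det M}/n\right)^{1-\eta}.$$

**The best metric is built from gradients.** Let $G\succeq0$ have eigenvalues $g_i$, and let $N>1$. Choose $\lambda$ so that the *gradient metric*

$$M_N(G)=\max(I,G/\lambda)$$

has determinant $N^2$, where the maximum is taken eigenvalue by eigenvalue. Put $\Phi_N(G)=\sum_i\min(g_i,\lambda)$. For $G=0$, take $M_N=I$ and $\Phi_N=0$. When $G_f$ is diagonal, $M_N(G_f)$ weights each coordinate by the squared $L^2$ norm of its derivative, with a floor.

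**Lemma 2** (Optimal metric).

*(i) Among all $M\succeq I$ with $\det M\le N^2$, the quantity $\operatorname{tr}(M^{-1}G)$ is minimized by $M_N(G)$, with value $\Phi_N(G)$.*

*(ii) If $\mathbb E(\nabla^2f)^2\preceq\beta G_f$, then $\mathcal K_f(M)\ge\operatorname{tr}(M^{-1}G_f)/(2+\beta)$ for every $M\succeq I$.*

What remains is a converse to Lemma 1 that holds for every norm.

## 3 The ellipsoid of a norm

Fix any norm on $\mathbb R^d$, with closed balls $B(x,r)$, and a number $N\ge16$. We consider two ways of choosing a neighborhood $B_x$.

- **Fixed radius**, as in box-kernel regression: $B_x=B(x,r)$, where $\mathbb P(\gamma(B_X)\ge1/N)\ge1/2$.
- **Fixed mass**, as in $k$-NN regression: $B_x=B(x,r(x))$, where $\gamma(B_x)=1/N$.

Given $X$, draw a neighbor $X'$ from $\gamma(\cdot\mid B_X)$, and let

$$R(f)=\mathbb E\,(f(X)-f(X'))^2.$$

The usual analysis bounds the squared bias of the local average by $R(f)$, and pays a variance of order $N/n$. We call $R(f)+N/n$ the *bias–variance bound* of the norm.

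The fixed-mass rule also covers the actual $k$ nearest neighbors. Take $N=2n/k$. A uniformly chosen one of the $k$ nearest sample points has $\gamma$-density $\frac nk\,\mathbb P(\mathrm{Bin}(n-1,m)<k)$ at $x'$, where $m$ is the mass of the ball around $x$ through $x'$. On $B_x$ this is at least $N/4$, by Markov's inequality. Hence

$$\mathbb E\,\frac1k\sum_{j\le k}\left(f(X)-f(X_{(j)})\right)^2\ge R(f)/4.\tag{1}$$

The metric we associate with the norm is

$$M=\max(I,e^{-3}S^{-1}),\tag{2}$$

where $S$ is the covariance of $\gamma$ conditioned on one suitably chosen ball.

## 4 Optimality of gradient metrics among all norms

### 4.1 Theoretical setup

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

#### 4.1.1 Marginal and regression function

The marginal is $\gamma$. Linear maps preserve the families of norms and of Mahalanobis metrics, so this covers every nondegenerate Gaussian. We assume $|Y|\le1$. The function $f(x)=\mathbb E[Y\mid X=x]$ is otherwise arbitrary.

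#### 4.1.2 Facts on log-concave measures

We use Prékopa's theorem, Gaussian concentration and hypercontractivity, and the following results.

**(F1)** (Brascamp–Lieb.) Under a density proportional to $e^{-\Psi}$ on a convex set, with $\nabla^2\Psi\succ0$, we have $\operatorname{Var}F\le\mathbb E|\nabla F|^2_{(\nabla^2\Psi)^{-1}}$.

**(F2)** (See [18].) A log-concave real variable $\xi$ with $\mathbb E\xi^2=1$ satisfies $\mathbb E|\xi|\ge c$, $\ \mathbb Ee^{c|\xi|}\le2$, and $\mathbb P(\xi\ge\mathbb E\xi)\ge1/e$.

**(F3)** (Bizeul [14], combined with Klartag's bound [15].) Let $e^{-U}$ be an isotropic density with $\nabla^2U\succeq\frac12P_E$, where $P_E$ projects onto a subspace of codimension $j$. Then $\operatorname{Var}F\le C\log^2(2+j)\,\mathbb E|\nabla F|^2$.

**(F4)** (Nakamura and Tsuji [16].) If convex sets $D_1,D_2$ satisfy $\int_{D_i}y\,d\gamma(y)=0$, then $\gamma(D_1\cap D_2)\ge\gamma(D_1)\gamma(D_2)$.

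#### 4.1.3 Quantities varying with $x$

For a convex body $D$, let $\ell(D)=\log(1/\gamma(D))$. Let $b(D)$ and $A(D)$ be the mean and covariance of $\gamma(\cdot\mid D)$.

For a fixed radius $r$, put $B=B(0,r)$, and write $\ell(x)$ and $A(x)$ for these quantities when $D=x+B$. Given $X=x$, the displacement $V=X-X'$ has density

$$\nu_x(v)=e^{x\cdot v-\Psi(x)}\gamma(v)\mathbf 1_B(v),$$

where $\Psi$ is the normalizer. Its mean is $a(x)=\nabla\Psi(x)$ and its covariance is $A(x)=\nabla^2\Psi(x)$. Given $X'=x'$, the point $X$ has density proportional to $e^{-\Psi}$ on $x'+B$.

### 4.2 Main theorem

**Theorem 1.** *Fix any dimension, any norm, either neighborhood rule, $N\ge16$ and $\delta\in(0,1/3]$. There is a matrix $M\succeq I$ with*

$$\det M\le N^2,\qquad\operatorname{rank}(M-I)\le1+\log N,$$

*such that every measurable $f:\mathbb R^d\to[-1,1]$ satisfies*

$$\mathcal K_f(M)\le\Lambda\cdot\left(R(f)+\delta\right),\qquad
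\Lambda=\begin{cases}e^{C\sqrt{\log\log N}}\,\log^C(1/\delta)&\text{(fixed radius)},\\ \log^C(N/\delta)&\text{(fixed mass)}.\end{cases}$$

The same $M$ serves every $f$. The bound on $\det M$ says that it uses no more cells than the norm does, and the factor $\Lambda$ does not involve $d$.

### 4.3 Proof of Theorem 1

There are two difficulties. The covariance $A(x)$ could be small in directions that move with $x$, in which case no single ellipsoid would do. Also, $f$ may be arbitrarily rough, so a smooth approximation has to be constructed. We first study one neighborhood, then compare different neighborhoods, and then construct the approximation.

**Lemma 3** (One neighborhood). *Let $D$ be a convex body, with $\ell,b,A$ as above, and let $\lambda_i$ be the eigenvalues of $A$.*

*(i) We have $A\preceq I$ and $|b|^2+\sum_i(\lambda_i-1-\log\lambda_i)\le2\ell$. In particular, at most $11\ell$ eigenvalues are below $1/2$.*

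*(ii) The map $z\mapsto\sqrt{2\ell(D+z)}$ is 1-Lipschitz.*

*(iii) Under $\gamma(\cdot\mid D)$, we have $\operatorname{Var}F\le C\log^2(2+\ell)\,\mathbb E|\nabla F|_A^2$.*

*Proof.* (i) The first claim follows from (F1). The relative entropy of $\gamma(\cdot\mid D)$ with respect to $\gamma$ is $\ell$. It is at least that of $\mathcal N(b,A)$, which is half of the left-hand side.

(ii) The gradient of $\ell(D+z)$ is $b(D+z)$. Apply (i).

(iii) Apply (F3) after the change of variable $y\mapsto A^{-1/2}(y-b)$. To meet its smoothness hypothesis, convolve $\mathbf 1_D$ with a narrow Gaussian and pass to the limit. ∎

Suppose $S=A(D)$ with $\ell(D)\le1+\log N$, and define $M$ by (2). Each eigenvalue $m>1$ of $M$ contributes at least $2+\log m$ to the sum in (i). Therefore

$$\log\det M+2\operatorname{rank}(M-I)\le2+2\log N,$$

which gives both size bounds in the theorem. Also $M^{-1}\preceq e^3S$. It is thus enough to find such an $S$, and for each $f$ a function $h$, with

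$$\|f-h\|^2+\mathbb E|\nabla h|_S^2\le\Lambda\,(R(f)+\delta).\tag{3}$$

#### Comparing neighborhoods

The derivative of $A(x)$ is a third moment. The next lemma, proved in the appendix, bounds it.

**Lemma 4** (Third moments). *If $\xi$ is isotropic and log-concave and $|\theta|=1$, then $\|\mathbb E(\theta\cdot\xi)\xi\xi^\top\|_F^2\le8$.*

**Lemma 5** (Most neighborhoods have the same shape). *Fix a radius, and suppose $\mathbb P(\ell(X)\le\ell_0)\ge1/2$, where $\ell_0\ge e$. There are a point $x_0$ with $\ell(x_0)\le\ell_0$ and a set $\Omega$ with $\gamma(\Omega)\ge1/4$ such that, whenever $s\ge1$ and $\operatorname{dist}(x,\Omega)\le s$,*

$$\ell(x)\le2\ell_0+s^2,\qquad L^{-1}A(x_0)\preceq A(x)\preceq L\,A(x_0),\qquad L=e^{C\sqrt{\log\ell_0}}s^4.$$

*Here $\operatorname{dist}$ is Euclidean distance.*

*Proof.* **Step 1: the derivative of $A$.** Fix $x$ and let $\xi=A^{-1/2}(V-a)$. Put

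$$H_i=A^{-1/2}(\partial_iA)A^{-1/2}=\mathbb E[\xi\xi^\top(V-a)_i],\qquad J=\sum_iH_i^2.$$

For a unit vector $\theta$, we have $\theta^\top J\theta=\|\mathbb E[(\theta\cdot\xi)\xi\xi^\top]A^{1/2}\|_F^2$. Lemma 4 and $A\preceq I$ give $J\preceq8I$.

We claim that also

$$\operatorname{tr}J\le C(1+\ell)^6.\tag{4}$$

Let $\mathbf T$ be the third central moment tensor of $X'$ given $x$. In an eigenbasis of $A$,

$$\operatorname{tr}J=\sum_{i,j,l}\frac{\mathbf T_{ijl}^2}{\lambda_j\lambda_l}.$$

The terms with a given $j$ sum to $J_{jj}\le8$, and likewise for a given $l$. Separating the eigenvalues below $1/2$ gives $\operatorname{tr}J\le176\ell+4\|\mathbf T\|_F^2$.

For a symmetric tensor $\mathbf U$ of unit norm, consider the shifted Hermite polynomial

$$p(y)=\langle\mathbf U,(y-b)^{\otimes3}\rangle-3\sum_{i,j}\mathbf U_{iij}(y-b)_j,\qquad b=b(x+B).$$

Its mean under $\gamma(\cdot\mid x+B)$ is $\langle\mathbf U,\mathbf T\rangle$. Expanding it in Hermite polynomials of $y$ gives $\|p\|\le C(1+|b|)^3$. By Hölder's inequality and hypercontractivity with exponent $m=2+\ell$,

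$$\langle\mathbf U,\mathbf T\rangle\le e^{\ell/m}\|p\|_{L^m(\gamma)}\le Cm^{3/2}(1+|b|)^3\le C(1+\ell)^3.$$

This proves (4). By Lemma 3(ii) and concentration, $\mathbb E\operatorname{tr}J(X)\le C\ell_0^6$.

**Step 2: two independent points.** For positive definite matrices, let

$$\rho(A,A')=\sup_{\theta\ne0}\left|\log\frac{\theta^\top A\theta}{\theta^\top A'\theta}\right|.$$

The speed of a path in this distance is at most $\|A^{-1/2}\dot AA^{-1/2}\|_{\rm op}$.

Let $X,Z$ be independent standard Gaussians, joined by the path $X\cos t+Z\sin t$ for $0\le t\le\pi/2$. At each time, position and velocity are independent standard Gaussians. Therefore

$$\mathbb E\,\rho(A(X),A(Z))\le\frac\pi2\,\mathbb E\Big\|\sum_iZ_iH_i(X)\Big\|_{\rm op}.$$

The noncommutative Khintchine inequality [19] states that $\mathbb E_Z\operatorname{tr}(\sum_iZ_iH_i)^{2j}\le(2j)^j\operatorname{tr}J^j$ for integers $j\ge1$. So the expected operator norm is at most $4\sqrt j\,(C\ell_0^6)^{1/(2j)}$. Taking $j=\lceil\log\ell_0\rceil$ gives

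$$\mathbb E\,\rho(A(X),A(Z))\le\tau:=C\sqrt{\log\ell_0}.$$

By Markov's inequality, some $x_0$ has $\ell(x_0)\le\ell_0$ and $\mathbb E\rho(A(X),A(x_0))\le3\tau$. The closed set

$$\Omega=\{y:\ \ell(y)\le\ell_0,\ \ \rho(A(y),A(x_0))\le12\tau\}$$

then has measure at least $1/4$.

**Step 3: nearby points.** Let $y\in\Omega$ and $|x-y|\le s$. The bound on $\ell(x)$ follows from Lemma 3(ii). Since $\nabla^2\Psi\preceq I$, we have $\mathrm{KL}(\nu_x\|\nu_y)\le s^2/2$.

Let $F$ be an affine function with mean 0 and variance 1 under $\nu_y$. By (F2) and the variational formula for relative entropy, $c\,\mathbb E_{\nu_x}|F|\le s^2/2+\log2$. Applying (F2) under $\nu_x$ gives $\mathbb E_{\nu_x}F^2\le Cs^4$. So $A(x)\preceq Cs^4A(y)$, and the same holds with $x$ and $y$ exchanged. ∎

#### Fixed radius

Apply Lemma 5 with $\ell_0=\log N$, and set $S=A(x_0)$. Choose $s=C\sqrt{\log(1/\delta)}$ so that $\mathbb P(\operatorname{dist}(X,\Omega)>s)\le\delta$. Call $x$ *good* if $\operatorname{dist}(x,\Omega)<s+1$.

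By Lemmas 3(iii) and 5, there is $L=e^{C\sqrt{\log\log N}}\log^C(1/\delta)$ such that, at every good $x$,

$$A(x)\succeq S/L\qquad\text{and}\qquad\operatorname{Var}_{\nu_x}F\le L\,\mathbb E_{\nu_x}|\nabla F|_S^2.\tag{5}$$

We will smooth $f$ with the Ornstein–Uhlenbeck generator $\mathcal Lh=\operatorname{tr}(S\nabla^2h)-x^\top S\nabla h$. For bounded $h$ with bounded derivatives, define

$$g(x')=\mathbb E[h(X)\mid X'=x'],\qquad\Delta=h(X)-g(X'),\qquad\mathcal E=\mathbb E\Delta^2,$$

$$u^2=\mathbb E\big|\nabla h(X)-\mathbb E[\nabla h(X)\mid X']\big|_S^2,\qquad w^2=\mathbb E|\nabla h(X)|_S^2.$$

**Lemma 6** (Approximate commutation). *We have*

$$\mathbb E|\nabla h(X)-\nabla g(X')|_S^2\le u^2+\mathcal E\qquad\text{and}\qquad\mathbb E[\Delta\,\mathcal Lh(X)]\le-u^2+2w\sqrt{\mathcal E}.$$

*Proof.* Differentiating

$$g(x')=\frac{\int_Bh(x'+v)e^{-\Psi(x'+v)}dv}{\int_Be^{-\Psi(x'+v)}dv}$$

gives

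$$\nabla g(X')=\mathbb E[\nabla h(X)\mid X']-\zeta,\qquad\zeta=\operatorname{Cov}(h(X),a(X)\mid X').$$

By (F1), $\operatorname{Var}(\theta\cdot a(X)\mid X')\le\mathbb E[\theta^\top A(X)\theta\mid X']\le|\theta|^2$. Cauchy–Schwarz then gives $\mathbb E|\zeta|^2\le\mathcal E$. Since $\zeta$ is a function of $X'$ and $S\preceq I$, the first claim follows by orthogonality.

The log-density of $(X,V)$ has $x$-gradient $-x+v-a(x)$. Integrating by parts in $x$ with $v$ fixed,

$$\begin{aligned}
\mathbb E[\Delta\,\mathcal Lh]&=-\mathbb E[(\nabla h(X)-\nabla g(X'))^\top S\nabla h]-\mathbb E[\Delta\,(V-a(X))^\top S\nabla h]\\
&=-u^2-\mathbb E[\zeta^\top S\nabla h]-\mathbb E[\Delta\,(V-a(X))^\top S\nabla h].
\end{aligned}$$

Each of the last two terms is at most $w\sqrt{\mathcal E}$ in absolute value, because $A(X)\preceq I$ and $S\preceq I$. ∎

The next lemma says that if both $h$ and $\nabla h$ can be predicted from a neighbor, then $\nabla h$ is small.

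**Lemma 7** (Local gradient bound). $\ \mathbb E\left[\mathbf 1_{\{X\text{ good}\}}|\nabla h(X)|_S^2\right]\le4L^2(u^2+\mathcal E)$.

*Proof.* Fix a good $x$ and let $F(v)=g(x-v)+v\cdot\nabla h(x)$. Its gradient is $\nabla h(x)-\nabla g(x-v)$. By (5),

$$\begin{aligned}
|\nabla h(x)|_S^2/L&\le\operatorname{Var}_{\nu_x}(V\cdot\nabla h(x))\le2\operatorname{Var}(g(X')\mid x)+2\operatorname{Var}_{\nu_x}F\\
&\le2\,\mathbb E[\Delta^2\mid x]+2L\,\mathbb E\left[|\nabla h(x)-\nabla g(X')|_S^2\mid x\right].
\end{aligned}$$

Integrate over good $x$ and apply Lemma 6. ∎

Now take $h=f_t=e^{t\mathcal L}f$. We have $|f_t|\le1$, and $f_t$ has bounded derivatives for $t>0$. The quantities $\mathcal E,u,w$ become functions of $t$. The function $\mathcal E$ is continuous at 0, with

$$\mathcal E(0)=\mathbb E\operatorname{Var}(f(X)\mid X')\le R(f).$$

To handle the points that are not good, let $\chi=\min(1,(\operatorname{dist}(\cdot,\Omega)-s)_+)$ and $z(t)=\mathbb E[\chi^2|\nabla f_t|_S^2]$. Then

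$$\frac d{dt}\mathbb E[\chi^2f_t^2]=-2z(t)-4\,\mathbb E[\chi f_t\nabla\chi^\top S\nabla f_t]\le-z(t)+4\delta.$$

Hence $\int_0^1z\le5\delta$. Since $\chi=1$ off the good set, Lemma 7 gives $w^2\le4L^2(u^2+\mathcal E)+z$.

By Lemma 6, $\mathcal E'=2\mathbb E[\Delta\,\mathcal Lf_t]\le-2u^2+4w\sqrt{\mathcal E}$. Substitute the preceding bound for $u^2$, and use $4w\sqrt{\mathcal E}\le w^2/(4L^2)+16L^2\mathcal E$. This gives

$$\mathcal E'+\frac{w^2}{4L^2}\le18L^2\mathcal E+\frac z{2L^2}.$$

Let $T=1/(18L^2)$. Multiplying by $e^{-t/T}$ and integrating,

$$\int_0^Tw^2\,dt\le e\left(4L^2R(f)+10\delta\right).$$

By the spectral theorem, $\|f-f_T\|^2\le\|f\|^2-\|f_T\|^2=2\int_0^Tw^2$. Also $w$ is nonincreasing, so $w(T)^2\le T^{-1}\int_0^Tw^2$. Thus $h=f_T$ satisfies (3) with $\Lambda=CL^4$. This proves the fixed-radius case.

#### Fixed mass

When the radius depends on $x$, translations no longer preserve the neighbor relation, and Lemma 6 does not apply. We show instead that nearby neighborhoods overlap. The next lemma is proved in the appendix.

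**Lemma 8** (Overlap). *For every convex body $D$, we have $\gamma(D\cap(D+v))\ge e^{-C(1+\ell(D))}$ whenever $|v|_{A(D)^{-1}}\le c$.*

Put $\kappa=\log(N/\delta)$. Let $r_0$ be a $\delta$-quantile of the radius at which the ball around $X$ has mass $1/(eN)$. Define $\ell(x)$ and $A(x)$ for the fixed radius $r_0$, so that

$$\mathbb P(\ell(X)<1+\log N)\le\delta\le\mathbb P(\ell(X)\le1+\log N).$$

By Lemma 3(ii) and concentration, Lemma 5 applies with $\ell_0=C\kappa$. Choose $s=C\sqrt\kappa$ with $\mathbb P(\operatorname{dist}(X,\Omega)>s)<\delta$. Then some $x_1$ within distance $s$ of $\Omega$ has $\ell(x_1)\le1+\log N$. Set $S=A(x_1)$. On the open set

$$O=\{x:\ \operatorname{dist}(x,\Omega)<s+1,\ \ \ell(x)>\log N\},$$

we have $A(x)\succeq\kappa^{-C}S$, $\ \ell(x)\le C\kappa$, and $B(x,r_0)\subset B_x$.

Write $\pi_x=\gamma(\cdot\mid B_x)$. We claim that for nearby points $x$ and $x+v$ of $O$,

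$$\mathrm{TV}(\pi_x,\pi_{x+v})\le\kappa^C|v|_{S^{-1}}.\tag{6}$$

By symmetry, assume $r(x)\le r(x+v)$, so that $B_x+v\subset B_{x+v}$. Choose $t=\kappa^C|v|_{S^{-1}}\le1$ so that Lemma 8 applies to $B(x,r_0)$ and $v/t$. The function

$$F(\tau)=\gamma\left(B_x\cap(B_x+\tau v/t)\right)$$

is log-concave, with $F(0)=1/N$ and $F(1)\ge e^{-C\kappa}$. So the total variation distance is at most $1-F(t)/F(0)\le C\kappa t$. This proves (6).

We approximate $f$ by its trimmed mean over the neighborhood. With $\varphi(p)=\min(1,(3p-1)_+)$, let

$$\tilde h(x)=-1+\int_{-1}^1\varphi(\pi_x(f>t))\,dt,\qquad\sigma(x)^2=\int(f-f(x))^2d\pi_x.$$

By Chebyshev's inequality, $\pi_x(f>t)$ is at least $3/4$ for $t<f(x)-2\sigma(x)$, and at most $1/4$ for $t>f(x)+2\sigma(x)$. Hence $|\tilde h-f|\le2\sigma$.

Moreover, changing $\pi_x$ by $\tau\le1/12$ in total variation changes the integrand only between these two values of $t$, and there by at most $3\tau$. By (6), $\tilde h$ is locally Lipschitz on $O$, with $|\nabla\tilde h|_S\le\kappa^C\sigma$ almost everywhere.

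Finally, let $h=\chi\tilde h$, where now

$$\chi=\min\left(1,\ (s+1-\operatorname{dist}(\cdot,\Omega))_+,\ (\ell-\log N)_+\right).$$

This cutoff vanishes off $O$ and equals 1 outside a set of measure at most $2\delta$. By Lemma 3(ii), $|\nabla\chi|^2\le C\kappa$. So $h$ is Lipschitz. Since $\mathbb E\sigma^2=R(f)$, it satisfies (3) with $\Lambda=\kappa^C$. This completes the proof of Theorem 1. ∎

## 5 Consequences

### 5.1 Gradient metrics match every norm

**Corollary 1.** *Suppose some norm has bias–variance bound $\epsilon=R(f)+N/n\le1/3$. Then for some $h$ and $\eta$, the gradient metric $M=M_N(G_h)$ satisfies*

$$\mathbb E\|f_{n,M,\eta}-f\|^2\le\epsilon\cdot\begin{cases}e^{C\sqrt{\log\log n}}\,\log^C(1/\epsilon)&\text{(fixed radius)},\\ \log^Cn&\text{(fixed mass)}.\end{cases}$$

*If $\mathbb E(\nabla^2f)^2\preceq\beta G_f$, one can take $h=f$, at the cost of a factor $2+\beta$.*

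*Proof.* Apply Theorem 1 with $\delta=\epsilon$. Choose $h$ nearly attaining the infimum in $\mathcal K_f$, or take $h=f$ and use Lemma 2(ii). By Lemma 2(i), passing to $M_N(G_h)$ does not increase the bound. Now apply Lemma 1 with $\eta=1/\log(e^2/\epsilon)$, for which $(N/n)^{1-\eta}\le e\epsilon$. ∎

### 5.2 An example without sparsity

Fix $\alpha>1$, and let $f(x)=c_\alpha\sum_{i\le d}i^{-\alpha}\cos x_i$, scaled so that $|f|\le1$. Every coordinate matters, but unequally, as in [1]. Here $G_f$ is diagonal with entries proportional to $i^{-2\alpha}$, and Lemma 2(ii) holds with $\beta=2$.

For $d\ge2\log n$, the metric $M_n(G_f)$ resolves on the order of $\log n$ coordinates, and $\Phi_n(G_f)\asymp(\log n)^{1-2\alpha}$. Theorem 1 with $\delta=(\log n)^{-2\alpha}$ shows that every norm and every radius with $N\le n$ has

$$R(f)\ge(\log n)^{1-2\alpha-o(1)}.$$

By Lemma 1, the diagonal weights $M_{\sqrt n}(G_f)$ have risk $O((\log n)^{1-2\alpha})$. So no norm improves on the exponent of gradient weighting, however large $d$ is.

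### 5.3 Nearest neighbors see only logarithmically many directions

**Corollary 2.** *For every norm and $n\ge8$, there is a subspace $E$ of dimension at most $1+\log2n$ with the following property. If 1-NN on $n$ noiseless samples of a function $|f|\le1$ has mean squared error $\epsilon$, then*

$$\|f-\mathbb E[f\mid P_EX]\|^2\le(\log n)^C(\epsilon+1/n).$$

*Proof.* By (1), $R(f)\le4\epsilon$ for $N=2n$. Apply Theorem 1 with $\delta=1/n$, and let $E$ be the range of $M-I$. The Gaussian Poincaré inequality along $E^\perp$ bounds the left-hand side by $2\mathcal K_f(M)$. ∎

## 6 Final remarks

Under a Gaussian marginal, choosing a norm amounts to choosing a few directions and their scales, and gradients identify both.

Some hypothesis on the marginal is needed. Take exponentially many nearly orthogonal unit vectors with arbitrary binary labels. The slightly thickened convex hull of the differences of equally labelled points contains no other difference. On such data, a norm can therefore encode any labelling exactly.

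We do not know whether Theorem 1 extends to all log-concave marginals, or whether $\Lambda$ can be an absolute constant.

# Appendix

## A Lemmas on log-concave measures

**Proof of Lemma 4.** Convolve the law of $\xi$ with a narrow Gaussian, restrict it to a large ball, and make it isotropic again. By this approximation, we may assume it has density $e^{-W}$ on a bounded open convex set, where $W$ is convex with bounded derivatives of all orders.

By [17], there is then a smooth convex $\psi$ on $\mathbb R^d$ such that $\nabla\psi$ carries the probability density $e^{-\psi}$ to the law of $\xi$. Its Hessian $H$ is positive definite and bounded. Below, expectations are under $e^{-\psi}$. Integration by parts gives $\mathbb EH=\mathbb E\nabla\psi\nabla\psi^\top=I$.

The change of variables formula reads $\log\det H=W(\nabla\psi)-\psi$. Differentiating it once shows that

$$\mathcal AF:=e^\psi\operatorname{div}(e^{-\psi}H^{-1}\nabla F)=\operatorname{tr}(H^{-1}\nabla^2F)-\nabla W(\nabla\psi)\cdot\nabla F.$$

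Differentiating it twice gives

$$\mathcal AH=Q+H(\nabla^2W)H-H\succeq Q-H,\qquad Q_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH).\tag{7}$$

We first check that $\mathbb E\mathcal AF=0$ whenever $F$ is smooth and bounded and $\mathcal AF$ is bounded below. The function $\mathcal A\psi$ is bounded, so for large $\tau$,

$$\mathbb E\left[|\nabla\psi|_{H^{-1}}^2\mathbf 1_{\{\psi<2\tau\}}\right]=\mathbb E[(2\tau-\psi)_+\mathcal A\psi]=O(\tau).$$

Let $\chi_\tau=\chi(\psi/\tau)$, where $\chi$ decreases smoothly from 1 to 0 on $[1,2]$. The display gives $\mathbb E|\mathcal A\chi_\tau|=O(1/\tau)$. Hence $\mathbb E[\chi_\tau\mathcal AF]=\mathbb E[F\mathcal A\chi_\tau]\to0$, and monotone convergence proves the claim.

Taking $F=\theta^\top H\theta$ in (7) gives $\mathbb E\,\theta^\top Q\theta\le1$. In particular, the third derivatives $\psi_{ijl}$ are square integrable.

Next let $U\succeq0$, and put

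$$F=\operatorname{tr}(UHUH),\qquad\Xi=\sum_{i,j}(H^{-1})_{ij}\operatorname{tr}(U\,\partial_iH\,U\,\partial_jH).$$

By (7), $\frac12\mathcal AF\ge\operatorname{tr}(UHUQ)-F+\Xi$. At a given point, choose linear coordinates in which $H=I$ and $U=\operatorname{diag}(u_i)$. By the symmetry of third derivatives,

$$\operatorname{tr}(UHUQ)=\sum_{i,j,l}u_i^2\psi_{ijl}^2\ge\sum_{i,j,l}u_iu_j\psi_{ijl}^2=\Xi.$$

Thus $2\mathbb E\Xi\le\mathbb EF$. Applying (F1) to the entries of $U^{1/2}HU^{1/2}$ gives $\mathbb EF-\|U\|_F^2\le\mathbb E\Xi$. Together these yield

$$\mathbb E\operatorname{tr}(UHUH)\le2\|U\|_F^2.$$

This extends to every symmetric $U$, since replacing $U$ by $|U|$ can only increase the left-hand side.

Finally, two integrations by parts give $\mathbb E[\psi_i\psi_j\psi_l]=2\mathbb E\psi_{ijl}$. So by Cauchy–Schwarz,

$$\mathbb E[(\theta\cdot\xi)\,\xi^\top U\xi]=2\,\mathbb E\operatorname{tr}(U\partial_\theta H)\le2\sqrt{\mathbb E\,\theta^\top Q\theta}\,\sqrt{\mathbb E\operatorname{tr}(UHUH)}\le\sqrt8\,\|U\|_F.\qquad∎$$

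**Proof of Lemma 8.** Write $\ell,b,A$ for the quantities of $D$. We first show that $D-b$ contains a convex set with Gaussian barycenter 0 and measure at least $e^{-4(1+\ell)}$.

The function

$$u\mapsto\int_{D-b}\min(u\cdot y,1)\,d\gamma(y)$$

is differentiable. It tends to $-\infty$ as $|u|\to\infty$, because 0 is interior to $D-b$. At a maximizer its gradient vanishes, which says that $(D-b)\cap\{u\cdot y\le1\}$ has barycenter 0. By (F2), the translate of this set by $b$ has measure at least $e^{-1-\ell}$. Since $|b|\le\sqrt{2\ell}$, Lemma 3(ii) gives the stated measure.

Now fix $\theta\ne0$. Let $D_+=D\cap\{\theta\cdot(y-b)\ge0\}$ and $v=b(D_+)-b$. By (F2), $\ell(D_+)\le1+\ell$ and $\theta\cdot v\ge c|\theta|_A$. Apply the first step to both $D$ and $D_+$, and then (F4):

$$\gamma\left((D_+-b(D_+))\cap(D-b)\right)\ge e^{-C(1+\ell)}.$$

Translating by $b(D_+)$ and using Lemma 3(ii) once more, we get $\gamma(D\cap(D+v))\ge e^{-C(1+\ell)}$.

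By Prékopa's theorem, the vectors $v$ satisfying this last inequality form a compact convex set. We have shown that its support function is at least $c|\theta|_A$ in every direction $\theta$. It therefore contains the ellipsoid $\{|v|_{A^{-1}}\le c\}$. ∎

## B Properties of gradient metrics

**Proof of Lemma 1.** Let $\mathcal Tf(x)=\int q(x,x')f(x')\,d\gamma(x')$, and let $s_i$ be the eigenvalues of $M_\eta^{-1}$. In the corresponding Hermite basis, $I-\mathcal T$ has eigenvalues

$$1-\prod_i(1-s_i)^{j_i}\le\min\Big(1,\sum_ij_is_i\Big).$$

So for every $h$,

$$\|f-\mathcal Tf\|\le\|f-h\|+\sqrt{\operatorname{tr}(M_\eta^{-1}G_h)}.$$

Since $M_\eta\succeq\eta^2M/7$, we get $\|f-\mathcal Tf\|^2\le14\eta^{-2}\mathcal K_f(M)$.

For the stochastic error, fix $x$ and let

$$Z_0=\frac1n\sum_iq(x,X_i),\qquad Z_1=\frac1n\sum_iq(x,X_i)(Y_i-\mathcal Tf(x)).$$

The error is $Z_1/Z_0$, and $|Z_1/Z_0|\le\min(2,\ |Z_1|+2|1-Z_0|)$.

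Put $\alpha=1-\eta$. For independent centered variables, $\mathbb E|\sum_i\xi_i|^{1+\alpha}\le2\sum_i\mathbb E|\xi_i|^{1+\alpha}$ [20]. Apply this to $Z_1$ and $Z_0-1$, and evaluate a Gaussian integral:

$$\mathbb E\|f_{n,M,\eta}-\mathcal Tf\|^2\le Cn^{-\alpha}\iint q^{1+\alpha}d\gamma\,d\gamma=Cn^{-\alpha}\prod_i(1-p_i^2)^{-\alpha/2}(1-\alpha^2p_i^2)^{-1/2}.$$

Here $p_i=w_i/(1+w_i)$ and $w_i=\eta^2(m_i-1)/7$, where the $m_i$ are the eigenvalues of $M$.

We have $1-p_i^2\ge1/(1+w_i)$ and $1-\alpha^2p_i^2\ge\max(1/(1+w_i),\eta)$. Since $\alpha\ge1/2$, the $i$th factor is at most

$$\left[(1+w_i)\min(1+w_i,1/\eta)^2\right]^{\alpha/2}\le(1+7w_i/\eta^2)^{\alpha/2}=m_i^{\alpha/2}.$$

The inequality follows by treating $w_i\le1$ and $w_i>1$ separately. Multiply over $i$ and add the bias. ∎

**Proof of Lemma 2.** Let $S=M^{-1}$.

(i) In an eigenbasis of $G$, we have $\operatorname{tr}(SG)=\sum_ig_iS_{ii}$ with $0<S_{ii}\le1$. Hadamard's inequality gives $\prod_iS_{ii}\ge N^{-2}$. On $(0,1]$, the function $s\mapsto g_is-\lambda\log s$ is minimized at $\min(1,\lambda/g_i)$, and these minimizers have product $N^{-2}$. Summing over $i$ proves the claim.

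(ii) Let $\mathcal N=-\mathcal L$, with $\mathcal L$ defined from $S$ as in Section 4.3. Then $\langle h,\mathcal Nh\rangle=\operatorname{tr}(SG_h)$. Minimizing over each Hermite coefficient of $h$ gives $\mathcal K_f(M)=\langle f,\mathcal N(1+\mathcal N)^{-1}f\rangle$. By Cauchy–Schwarz,

$$\operatorname{tr}(SG_f)^2\le\mathcal K_f(M)\left(\operatorname{tr}(SG_f)+\|\mathcal Nf\|^2\right).$$

Gaussian integration by parts and $S\preceq I$ give

$$\|\mathcal Nf\|^2=\mathbb E\operatorname{tr}(S\nabla^2f\,S\nabla^2f)+\mathbb E|S\nabla f|^2\le(\beta+1)\operatorname{tr}(SG_f).$$

Combining the two displays proves (ii). ∎
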